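# On the Hardness of Training Sub-Logarithmic Learned Indexes: An Equivalence with One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned index searches a sorted array with the help of a model trained on that array. For $n$ i.i.d. keys, Zeighami and Shahabi (2023) showed that a c.d.f. that is cheap to store and evaluate gives $O(\log\log n)$ expected query time with no further space. Their index is handed the c.d.f. We ask whether a comparable index can be trained.

If one-way functions exist, the answer is no. We construct a family of distributions, depending on $n$, with p.d.f. at most 2 and with c.d.f.s of description length and evaluation time $O(n^\epsilon)$. On this family, every $S$-bit index with polynomial-time training and querying needs $\log(n/S)-O(\log\log(n/S))$ expected probes for some query. A plain histogram matches this bound. We also prove logarithmic bounds for almost uniform p.d.f.s and, with no restriction on the p.d.f., for queries drawn from the data distribution. Under a stronger standard assumption, the hard c.d.f.s take $O(1)$ operations on $O(1)$ words of polylogarithmic length.

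Conversely, suppose one-way functions do not exist. Then for every polynomial-time computable family with a random parameter, and for infinitely many $n$, polynomial-time training finds an index as small as the parameter that makes $O(\log\log n)$ expected probes.

## 1 Introduction

The case for learned indexes rests on two ideas: data with a short description can be searched with a small model, and training will find such a model (Kraska et al., 2018; Ferragina & Vinciguerra, 2020). For example, if timestamps arrive at a steady rate, one line predicts where each is stored, and regression recovers that line. The first idea has been made rigorous. This paper studies the second.

We consider a sorted array $A$ of $n$ keys. Exact match and range queries reduce to computing the *rank* of a query $q$, the number of keys that are at most $q$. Binary search does this with about $\log n$ probes to the array. If the keys come from a bounded p.d.f., an $S$-bit histogram lowers the cost to about $\log(n/S)$.

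Zeighami & Shahabi (2023) proved three sub-logarithmic bounds for i.i.d. keys. Their PCA Index takes $O(1)$ expected time when the p.d.f. is bounded. Their RDA Index takes $O(\log\log n)$ expected time when the p.d.f. is also bounded away from zero. Both are built efficiently from the array, but both take at least linear space. Their RDS algorithm stores nothing except the c.d.f., and takes $O(\log\log n)$ expected time if the c.d.f. can be evaluated in $O(1)$ operations. However, RDS must be given the c.d.f.

Can these advantages be combined? That is, when a small and fast c.d.f. is promised to exist, can some small and fast index be built from the array in polynomial time? The index need not recover the c.d.f., and it may use any model and any search procedure.

We show that this depends exactly on whether one-way functions exist. Assuming they do, we construct families of c.d.f.s with description length and evaluation time $O(n^\epsilon)$, for any fixed $\epsilon>0$. The following bounds hold on them for every $S$-bit index with polynomial-time training and querying.

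- **(i)** With p.d.f. at most 2, some query needs $\log(n/S)-O(\log\log(n/S))$ expected probes.
- **(ii)** With p.d.f. within any fixed distance of 1, some query needs $\Omega(\log(n/S))$ expected probes once $n/S$ is large.
- **(iii)** With an unrestricted p.d.f., a query drawn from the data distribution needs $(1-\delta)\log(n/S)-O(1)$ expected probes, for any $\delta>0$ fixed in advance.

Given subexponentially secure pseudorandom functions in constant-depth threshold circuits, these c.d.f.s can be evaluated in $O(1)$ operations on polylogarithmic-length words. The gap is then large. An index of polylogarithmic size with $O(\log\log n)$ expected query time exists, yet every efficiently trained index of size $n^{0.99}$ needs $\Omega(\log n)$ probes.

We also prove a converse. Without one-way functions, every such family has an efficiently trainable small index with $O(\log\log n)$ expected probes, for infinitely many $n$.

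Our hard distributions are purpose-built and depend on $n$. They limit what can be deduced from the hypotheses of Zeighami and Shahabi, whose bounds apply to each $n$ separately. They do not show that any particular real dataset is hard.

## 2 Preliminaries and Related Work

### 2.1 Problem Definition

**Setup.** Logarithms are base 2. For each $n$, a *family* specifies a length $\lambda$, a precision $b$, and a distribution $\chi_\theta$ on $[0,1]$ for each parameter $\theta\in\{0,1\}^\lambda$. We write $F_\theta$ for its c.d.f. and $f_\theta$ for its p.d.f.

Multiples of $2^{-b}$ are *grid points*. Between consecutive grid points, $F_\theta$ is linear and increases by at most $1/n$. Its values at grid points are binary fractions, computed exactly by one algorithm in time $\mathrm{poly}(n)$. The numbers $\lambda$ and $b$ are polynomially bounded and computable in the same time. A family is *$\epsilon$-succinct* if $\lambda$ and the evaluation time are both $O(n^\epsilon)$.

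The parameter $\theta$ is uniformly random. The array $A=(a_1\le\dots\le a_n)$ consists of $n$ independent samples from $\chi_\theta$, rounded up to grid points and sorted. Queries are grid points, so rounding changes no rank. It only makes the keys finite strings. Our constructions have $b=O(\log n)$.

**Indexing.** An *index* has two possibly randomized procedures. The *trainer* maps $A$ to a string $Z$ of $S$ bits. The *query procedure* receives $Z$ and $q$, probes entries of $A$, and returns the rank of $q$. Both may be tailored to the family, but neither is told $\theta$. The answer must be correct on every sorted array. This is a mild requirement, since two probes verify an answer and binary search repairs a wrong one.

An index is *efficient* if both procedures run in time $\mathrm{poly}(n)$. Let $T$ be the number of distinct entries probed. Our lower bounds charge only for $T$, and they hold even if the trainer has oracle access to $F_\theta$. In these bounds, $1\le S\le n/4$ and
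$$\ell=\log(n/S).$$

**Cryptographic assumptions.** A polynomial-time function is *one-way* if every probabilistic polynomial-time algorithm inverts it, on a random input, with negligible probability. We use two standard facts.

First, one-way functions yield *pseudorandom functions* (Goldreich et al., 1986; Håstad et al., 1999). These are polynomial-time functions $R_\theta:\{0,1\}^\kappa\to\{0,1\}^\kappa$ with $\kappa$-bit seeds $\theta$. No polynomial-time oracle algorithm distinguishes them from random functions with non-negligible advantage.

Second, if one-way functions do not exist, then every polynomial-time function has a probabilistic polynomial-time inverter that fails with probability at most $1/N$ on infinitely many input lengths $N$ (Yao, 1982).

### 2.2 Related Work

**Learned indexes.** Croquevielle et al. (2024) obtain constant expected time with linear space. Zeighami & Shahabi (2024b) derive guarantees for distribution classes that are assumed or shown to be learnable.

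Two kinds of lower bound are closest to ours. Zeighami & Shahabi (2024a) bound the model size needed for a given prediction error. Large error alone does not force slow search, as RDS itself shows. Croquevielle et al. (2026) prove $\Omega(\log(n/K))$ query time for predictors with $K$ pieces from a fixed model class, followed by linear, exponential or binary search. These results are unconditional and concern what a model can represent. Ours are conditional, but they cover every efficient architecture and search procedure, and they hold on data for which a small, fast index exists.

**Non-learned methods.** Interpolation search takes about $\log\log n$ expected probes when the c.d.f. is known (Perl et al., 1978), which is optimal without an index (Yao & Yao, 1976). Willard (1985) obtains $O(\log\log n)$ without knowing the c.d.f., under regularity conditions on the p.d.f. Our results show that computational simplicity cannot replace such regularity.

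**Hardness of learning.** Kearns et al. (1994) used pseudorandom functions to show that distributions can be hard to learn. Converses that derive average-case learning from the absence of one-way functions go back to Impagliazzo & Levin (1990) and Blum et al. (1993). We use both ideas. Wikum et al. (2026) prove a statistical-query separation of a similar spirit for vector retrieval.

Hardness of distribution learning does not by itself apply to indexing. The trainer sees every key that will be searched, and the query procedure can go on learning from the keys it probes. We must limit what $S$ bits and these probes achieve together.

## 3 Asymptotic Behaviour of Efficiently Trained Indexes

### 3.1 Logarithmic Time with a Bounded p.d.f.

We begin with a bound that is sharp in its leading term.

**Theorem 3.1.** *Suppose one-way functions exist, and fix $\epsilon>0$. There is an $\epsilon$-succinct family with $f_\theta\le2$ that has the following property. For every efficient index with $S=S(n)$ bits and all large $n$, some query satisfies*
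$$\mathbb E_{\theta,A}[T]\ge \ell-O(\log\ell).$$

One family works for all space budgets, and the hard query does not depend on $\theta$.

A histogram, which is essentially the PCA Index, matches the bound. The key counts of $g\le n$ equal-width buckets fit in $\lceil g\log(2en/g)\rceil$ bits. So $S$ bits suffice for $g=\max\{1,\lfloor S/(8\ell)\rfloor\}$ buckets, where a single bucket needs no storage. A bucket then holds $O(\ell2^\ell)$ keys in expectation. By Jensen's inequality, binary search within it takes at most $\ell+\log\ell+O(1)$ expected probes.

### 3.2 Logarithmic Time with an Almost Uniform p.d.f.

The hard queries of Theorem 3.1 lie where the p.d.f. vanishes. Removing this feature costs only a constant factor.

**Theorem 3.2.** *Suppose one-way functions exist. Fix $\epsilon>0$ and a power of two $\eta\le1/2$. There is an $\epsilon$-succinct family with $1-\eta\le f_\theta\le1+\eta$ that has the following property. For every efficient index with $S$ bits and all large $n$, some query satisfies*
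$$\mathbb E_{\theta,A}[T]\ge \frac{\ell}{2\log(2/\eta)}-O(\log\ell).$$

This family meets the p.d.f. conditions of both the PCA and RDA Indexes. On it, an efficient index with $o(\log n)$ expected probes for every query must have $S=n^{1-o(1)}$. The space of those two indexes therefore cannot be reduced to $n^{1-\gamma}$ for any fixed $\gamma>0$, even when a succinct c.d.f. is promised.

### 3.3 Logarithmic Time for Queries from the Data Distribution

The previous theorems concern the worst query. If the p.d.f. is unrestricted, the average query is hard as well.

**Theorem 3.3.** *Suppose one-way functions exist. Fix $\epsilon>0$ and $\delta\in(0,1)$. There is an $\epsilon$-succinct family such that, for every efficient index with $S$ bits and all large $n$,*
$$\mathbb E_{\theta,A,q}[T]\ge(1-\delta)\ell-O_\delta(1),$$
*where $q$ is a fresh sample from $\chi_\theta$, rounded up to the grid.*

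Intuitively, the numerical value of a probed key in this family tells little more than its order relative to the query.

### 3.4 Distributions with a Constant-Time c.d.f.

RDS assumes that the c.d.f. takes $O(1)$ operations. Call a family *constant-time* if $\lambda=\mathrm{polylog}(n)$ and $\theta$ can be converted, in polylogarithmic time, into $O(1)$ words from which $F_\theta$ is evaluated exactly at any grid point in $O(1)$ operations. Words have $\mathrm{polylog}(n)$ bits. The operations are addition, multiplication, shift and bitwise AND.

**Assumption P.** For some $\alpha\in(0,1)$ there are pseudorandom functions on $\kappa$-bit strings with two properties. They are computed by constant-depth threshold circuits with polynomial size and weights, generated from a random seed in time $\mathrm{poly}(\kappa)$. For large $\kappa$, oracle circuits of size $2^{\kappa^\alpha}$ have advantage at most $2^{-\kappa^\alpha}$ against them.

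The construction of Naor & Reingold (2004) satisfies this under the subexponential decisional Diffie–Hellman assumption.

**Theorem 3.4.** *Under Assumption P, the families in Theorems 3.1–3.3 can be taken to be constant-time.*

With space counted in words, the almost uniform family then satisfies the hypotheses of all three results of Zeighami and Shahabi at once.

### 3.5 Log-Logarithmic Time without One-Way Functions

Finally, we show that the only obstacle is training time, and that one-way functions are necessary for it.

**Theorem 3.5.** *Every family has an index with $\lambda+1$ bits that behaves as follows. When training succeeds, every query takes $O(\log\log n)$ probes, c.d.f. evaluations and arithmetic operations. Otherwise the index uses binary search.*

*(a) With training time $2^\lambda\mathrm{poly}(n)$, training succeeds with probability at least $1-1/n$ over $A$, for every $\theta$.*

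*(b) If one-way functions do not exist, a polynomial-time trainer succeeds with probability at least $1-2/n$ over $\theta$, $A$ and its coins, for infinitely many $n$.*

Whenever either probability bound holds, $\mathbb E[\max_q T]=O(\log\log n)$. Part (a) also shows that a hard family cannot have $\lambda=O(\log n)$. In particular, the $O(1)$ words of Theorem 3.4 hold a parameter of necessarily superlogarithmic length.

**Corollary 3.6.** *The following are equivalent.*

1. *One-way functions exist.*
2. *On some $\frac14$-succinct family, every efficient index with $\lfloor\sqrt n\rfloor$ bits has $\max_q\mathbb E_{\theta,A}[T]\ge(\frac12-o(1))\log n$.*
3. *On some $\frac14$-succinct family, every such index has $\max_q\mathbb E_{\theta,A}[T]=\omega(\log\log n)$.*

*Proof.* Theorem 3.1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. If 1 fails, then Theorem 3.5(b) contradicts 3. ∎

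## 4 Proofs

The three lower bounds follow one plan. We design a random distribution on an interval that is hard to search, use more independent copies of it than the index can describe, and generate the copies pseudorandomly. Proofs of Lemmas 4.2–4.5 are in Appendix A.

### 4.1 From One Block to the Whole Array

#### 4.1.1 The Search Game

A *gadget* is a random continuous c.d.f. $G$ on $[0,1]$, chosen from a finite set, together with a rule that draws a query $y$ with $G(y)>0$. Define $Q(u)=\min\{x:G(x)\ge u\}$ for $u\in(0,1]$. Then $Q(u)\le y$ exactly when $u\le G(y)$.

Cut $(0,1]$ into $2^L$ equal cells, each open on the left and closed on the right. The *target* is the cell containing $G(y)$. A player sees $y$ and evaluates $Q$ at adaptively chosen points. Its *cost* is the number of evaluations up to and including the first one in the target.

Let $v_L$ be the infimum of the expected cost over all players. Randomizing the player does not lower it. Binary search narrows the target to two cells with $L$ evaluations, so it always has cost at most $L+2$.

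#### 4.1.2 Removing the Stored Bits

Consider a random distribution $\chi$ with $M$ disjoint intervals, called *blocks*, each of mass $p$. Its *frame* consists of the block endpoints and the restriction of $\chi$ to the outside of the blocks. Suppose that, given the frame, the c.d.f.s $G_1,\dots,G_M$ of the blocks, rescaled to $[0,1]$, are independent copies of a fixed gadget. To form a query, pick a uniform block $j$, draw $y$ for $G_j$ by the gadget's rule, and rescale $y$ into that block.

**Lemma 4.1.** *Let $L\ge1$ and $k\ge L+2$ be integers with $M\ge Sk^7$ and $np\ge k2^L$. Every index with $S$ bits satisfies $\mathbb E[T]\ge v_L-7$, even if it is inefficient and its trainer knows $\chi$.*

Spreading stored bits over many subproblems is a standard idea (see, e.g., Pătraşcu & Thorup, 2006; Unruh, 2007). We cannot simply reveal all the other blocks, because $Z$ could hold a sum over blocks. We therefore keep a random set of blocks hidden.

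*Proof.* Let $F$ be the c.d.f. of $\chi$. Generate $a_i$ by rounding up $F^{-1}(U_i)$, where $U_1<\dots<U_n$ are sorted uniform samples independent of $\chi$. The rank $r$ of $q$ is then the number of $U_i$ that are at most $F(q)$.

Make the query procedure finish by probing $a_r$ and $a_{r+1}$, where they exist. It now makes $T'\le T+2$ probes. After rescaling, the target is an interval of length $p2^{-L}$ containing $F(q)$. If it contains any $U_i$, it contains $U_r$ or $U_{r+1}$. Since $v_L\le k$, we may assume $\mathbb E[T']\le k$.

*The stored bits say little about block $j$.* Let $P=Sk^4$. Let $J$ consist of $j$ and $P-1$ other blocks chosen uniformly. Let $W$ consist of the frame, all $U_i$, the coins of the index, the set $J$, and all $G_i$ with $i\notin J$.

Given $W$, the gadgets in $J$ are independent, so their mutual informations with $Z$ sum to at most $S$. Also, $j$ is uniform in $J$ and independent of the gadgets and $Z$. Hence $I(G_j;Z\mid W,j)\le S/P$. The gadget $G_j$ is independent of $(W,j)$, and $y$ is drawn from $G_j$ with fresh randomness. Therefore
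$$I\big((G_j,y);(W,j,Z)\big)\le k^{-4}.$$
By Pinsker's inequality, the true joint law of $(G_j,y)$ and $(W,j,Z)$ is within total variation distance $k^{-2}$ of the product of its two marginals.

*A player for the game.* Given $(W,j,Z)$ and $y$, simulate the query procedure. The frame and $U_i$ determine which block, if any, produced the $i$-th key. Answer a probe into block $j$ with one evaluation of $Q$. Answer a probe outside the blocks of $J$ from $W$.

Stop the simulation if it probes a block of $J\setminus\{j\}$, attempts more than $k^2$ probes, or makes no further probe. Then run binary search. The cost is always at most $k^2+k\le2k^2$. Under the product law this is a randomized player, so its expected cost is at least $v_L$.

*The cost under the true law.* The cost is at most $T'+k$. It is at most $T'$ unless one of three events occurs.

- $T'>k^2$. By Markov's inequality this has probability at most $1/k$.
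- One of the first $k^2$ probes falls in a block of $J\setminus\{j\}$. Given $j$, the true execution is independent of this set. So the probability is at most $k^2P/M\le1/k$.
- The rescaled target contains no $U_i$. The target is independent of the $U_i$, so the probability is at most $\exp(-np2^{-L})\le1/k$.

The expected cost under the true law is thus at most $\mathbb E[T]+5$. Passing to the product law changes it by at most $2k^2\cdot k^{-2}=2$. ∎

#### 4.1.3 Shortening the Description

Each distribution below takes its randomness from a random function $R$ with inputs and outputs of $O(\log n)$ bits. Its c.d.f. is computed in polylogarithmic time with $O(\log n)$ calls to $R$. It comes with $O(\log n)$ efficiently samplable query distributions.

We obtain a family by replacing $R$ with a pseudorandom function $R_\theta$. If $R_\theta$ takes time $O(\kappa^c)$ with $c\ge1$, the choice $\kappa=\lceil n^{\epsilon/(2c)}\rceil$ makes the family $\epsilon$-succinct. Under Assumption P we instead take $\kappa=\lceil(\log n)^{2/\alpha}\rceil$.

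**Lemma 4.2.** *For every efficient index and all large $n$, this replacement changes $\mathbb E[T]$ by at most 1 under each of the query distributions.*

### 4.2 Proof of Theorem 3.1: Hidden Gaps

#### 4.2.1 Construction

Choose $t$ uniformly from $\{2^{-L},2\cdot2^{-L},\dots,1\}$, and set
$$G(x)=\max\{\min\{2x,t\},\,2x-1\},\qquad y=\tfrac12 .$$
The p.d.f. is 0 between $t/2$ and $(1+t)/2$, and 2 elsewhere. Also $G(y)=t$.

To handle all space budgets, we use one group of blocks for each integer $k$ with $100\le k\le\lceil\log n\rceil$. Let $p_k$ be the largest power of two that is at most $2^k/(nk^{10})$, and put
$$M_k=\lceil 2^{1-k}nk^7\rceil,\qquad L_k=\lfloor\log(np_k/k)\rfloor .$$
Then $1\le k-11\log k-2\le L_k\le k-2$. Group $k$ has $M_k$ blocks, each of width and mass $p_k$. Each block holds a gadget with $L=L_k$, whose randomness is the value of $R$ at the block's name.

Since $M_kp_k\le3/k^3$, the groups fit side by side in $[0,1]$. The rest of the interval gets p.d.f. 1. All breakpoints and slopes are binary fractions of $O(\log n)$ bits, so a grid with $b=O(\log n)$ meets the requirements of Section 2.1.

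#### 4.2.2 Complexity Analysis

An evaluation at $u$ returns either $u/2$ or $(1+u)/2$. Across all values of $t$, the first $i$ evaluations of a deterministic player therefore use fewer than $2^i$ points. Different values of $t$ have disjoint targets, so
$$v_L\ge\sum_{i=0}^{L-1}(1-2^{i-L})\ge L-1 .$$

Let $k=\lceil\ell\rceil$. If $k<100$, the theorem is trivial. Otherwise $S\le2^{1-k}n$, so group $k$ satisfies the conditions of Lemma 4.1, with the other groups placed in the frame. With Lemma 4.2, we get
$$\mathbb E[T]\ge L_k-9=\ell-O(\log\ell)$$
for the midpoint of a random block of group $k$. The midpoints do not depend on $\theta$, so one of them attains the bound. ∎

### 4.3 Proof of Theorem 3.2: Nested Shifts

#### 4.3.1 Construction

We keep the layout of Section 4.2.1 and change the gadget. Let $\beta=\eta/2=2^{-m}$ and $d=\lfloor(L-1)/m\rfloor$. Draw independent uniform signs $\sigma_1,\dots,\sigma_d$. Set $y=1/2$ and
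$$G(x)=x+\sum_{i=1}^d\frac{\sigma_i\beta^i}{2}\,\varphi_i(x),\qquad 
\varphi_i(x)=\min\Big\{1,\max\Big\{0,\,2-\frac{4|x-1/2|}{\beta^{i-1}}\Big\}\Big\}.$$
The $i$-th term has slope $\pm\eta$ where $\beta^{i-1}/4<|x-1/2|<\beta^{i-1}/2$, and slope zero elsewhere. These regions are disjoint, and every term vanishes at 0 and 1. So $G$ is a c.d.f. whose p.d.f. lies in $[1-\eta,1+\eta]$.

#### 4.3.2 Complexity Analysis

For $0\le i\le d$, let $t_i=\frac12+\frac12\sum_{h\le i}\sigma_h\beta^h$. The function $G$ maps $(\frac12-\frac{\beta^i}2,\frac12+\frac{\beta^i}2]$ onto
$$I_i=\big(t_i-\tfrac{\beta^i}2,\;t_i+\tfrac{\beta^i}2\big].$$
These nested intervals have three properties.

- For $u\notin I_i$, the value $Q(u)$ is determined by $\sigma_1,\dots,\sigma_i$, because all later terms vanish there.
- Given $\sigma_1,\dots,\sigma_{i-1}$, the two possibilities for $I_i$ are disjoint.
- Since $G(y)=t_d$ is a multiple of $2^{-L}$, the target is $(t_d-2^{-L},t_d]\subseteq I_d$.

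Reveal the signs in order, and let $i$ be the number revealed so far. When the player evaluates $Q(u)$, keep revealing the next sign as long as $i<d$ and $u\in I_i$. By the first property, the revealed signs then determine the answer. The remaining signs therefore stay independent and uniform.

By the second property, the process continues after each revealed sign with probability at most $1/2$. So each evaluation reveals at most two signs in expectation, conditioned on the past. By the third property, all $d$ signs have been revealed once the target is hit. Summing over evaluations gives $d\le2\,\mathbb E[\text{cost}]$, and hence
$$v_L\ge\frac d2\ge\frac{L}{2m}-\frac12 .$$
Since $m=\log(2/\eta)$, applying Lemmas 4.1 and 4.2 as in Section 4.2.2 completes the proof. ∎

### 4.4 Proof of Theorem 3.3: Rank-Hiding Trees

#### 4.4.1 Construction

The construction is a pseudorandom monotone map, as in order-preserving encryption (Boldyreva et al., 2009). To make it hide ranks, we use the following result of Gravin et al. (2023, Lemma 2.4).

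> For every $B$ and $\xi>0$, there are an integer $K$ and a random sequence $z_1<\dots<z_B$ in $\{1,\dots,K\}$ such that, for any two index sets of equal size, the corresponding subsequences are within total variation distance $\xi$.

Take $m=\lceil6/\delta\rceil$, $B=2^m$ and $\xi=B^{-4}$, and call such a sequence a *code*. We may enlarge $K$ to a power of two. By starting from $\xi/3$ and rounding probabilities, we may also assume that a code is sampled from a constant number of random bits.

**Lemma 4.3.** *Let $z$ be a code, and let $c$ be independent and uniform in $\{1,\dots,B\}$. A player sees $z_c$ and asks for entries $z_s$ until it asks for $s=c$. The expected number of questions with $s\ne c$ is at least $m-3$.*

Let $D=\lceil(\log n)/m\rceil$. A *node of depth $h$* is an interval $((i-1)K^{-h},iK^{-h}]$, and its children are its $K$ equal parts. Every node of depth less than $D$ gets an independent code, sampled using the value of $R$ at the node's name.

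The root has mass 1. Each node divides its mass equally among the $B$ children listed in its code. Inside a node of depth $D$, the mass is uniform. Such a node has mass at most $1/n$, so we take $b=D\log K$.

#### 4.4.2 Complexity Analysis

Consider the gadget formed by such a tree of depth at least $d=\lfloor L/m\rfloor$, with $y$ sampled from it and rounded up. We claim that
$$v_L\ge d(m-3).\tag{1}$$

At depth $h$, the path to $y$ enters the $c_h$-th listed child. The $c_h$ are uniform, mutually independent, and independent of the codes. The depth-$h$ node on this path has a preimage $P_h$ under $Q$, which is an interval of length $B^{-h}$ determined by $c_1,\dots,c_h$. The target lies in $P_d$.

Let $N_h$ count the evaluations in $P_{h-1}\setminus P_h$ made before the first evaluation in $P_h$. The cost is at least $\sum_{h=1}^d N_h$.

Fix $h$. Let $z$ be the code of the depth-$(h-1)$ node on the path, and let $c=c_h$. Generate the subtrees below this node from $B+1$ independent trees $\tau_1,\dots,\tau_B,\tau_*$. The $s$-th listed child receives $\tau_s$ if $s\ne c$, and $\tau_*$ if $s=c$. This gives the correct joint law.

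Now reveal all randomness except $(z,c)$, including the position of $y$ within $\tau_*$. The query $y$ is determined by $z_c$. Evaluations outside $P_{h-1}$ have known answers. An evaluation in the $s$-th of the $B$ equal parts of $P_{h-1}$, for $s\ne c$, is determined by $z_s$. So until it enters $P_h$, the player is playing the game of Lemma 4.3. Thus $\mathbb E[N_h]\ge m-3$, which proves (1).

Let $k=\lceil\ell\rceil$, and let $M=B^{h_0}$ be the least power of $B$ that is at least $Sk^7$. Put $L=\lfloor\log(n/(Mk))\rfloor$, so that
$$\ell-8\log k-m-1\le L\le k-2 .$$
If $L<1$, then $\ell=O_\delta(1)$ and there is nothing to prove. Otherwise, take as blocks the $M$ nodes of depth $h_0$ with positive mass. Each has mass $1/M$. Their subtrees are independent and have depth $D-h_0\ge L/m$. A uniform block with a query sampled from it gives a sample from the whole distribution. By (1) and Lemmas 4.1 and 4.2,
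$$\mathbb E[T]\ge\lfloor L/m\rfloor(m-3)-8\ge(1-\delta/2)L-m-8\ge(1-\delta)\ell-O_\delta(1).\qquad∎$$

### 4.5 Proof of Theorem 3.4: Word-Parallel Evaluation

The lower bounds already hold under Assumption P, by Lemma 4.2. It remains to evaluate the c.d.f.

We first express it as a constant-depth threshold circuit of polylogarithmic size. Comparison, multiplication and iterated addition of binary numbers have polynomial-size circuits of this kind (Chandra et al., 1984), and so does $R_\theta$ by assumption.

For Theorems 3.1 and 3.2, compare $x$ with the $O(\log n)$ group boundaries in parallel. Block widths are powers of two, so a subtraction gives the name of the block and the position inside it. One call to $R_\theta$ gives $t$ or the signs. The displayed formulas for $G$ then use only the operations above.

For Theorem 3.3, the nodes $w_0,\dots,w_D$ containing $x>0$ depend only on $x$, so all their codes can be computed in parallel. Let $e_h$ indicate that $w_h$ has positive mass, which is an AND of $h$ conditions on these codes. Let $n_h$ be the number of listed children of $w_h$ to the left of $w_{h+1}$. At a grid point,
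$$F_\theta(x)=\sum_{h<D}e_hn_hB^{-h-1}+e_DB^{-D},$$
which is one iterated addition.

The next lemma uses multiplication tricks of the kind found in fusion trees (Fredman & Willard, 1993).

**Lemma 4.4.** *Consider a layered threshold circuit of constant depth with at most $g$ inputs, at most $g$ gates per layer, and integer weights and thresholds of magnitude at most $g$. In time $\mathrm{poly}(g)$ it can be converted into $O(1)$ words of $\mathrm{poly}(g)$ bits from which it is evaluated in $O(1)$ word operations, with input and output in ordinary binary.*

Applying the lemma with $g=\mathrm{polylog}(n)$ proves the theorem. ∎

### 4.6 Proof of Theorem 3.5: Training by Inversion

#### 4.6.1 Certifying a Model

Let $n\ge2$. Say that $\theta$ *fits* $A$ if, for all $i<j$,
$$\big|\,n\big(F_\theta(a_j)-F_\theta(a_i)\big)-(j-i)\,\big|\le17\sqrt{j-i}\,\log n .\tag{2}$$
This can be checked in polynomial time.

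**Lemma 4.5.** *For every $\theta$, an array drawn from $\chi_\theta$ is fitted by $\theta$ with probability at least $1-1/n$.*

Training *succeeds* if it finds any parameter that fits $A$. The index stores this parameter and one bit recording success.

#### 4.6.2 Querying

The search is a variant of interpolation search and RDS. Let $F$ be the c.d.f. of the stored parameter. Probe $a_1$ and $a_n$. Either this answers the query, or its rank $r$ satisfies $1\le r<n$ and $F(a_r)\le F(q)\le F(a_{r+1})$.

Starting from $i=1$, repeatedly probe $a_i$ and move to
$$i'=i+\lfloor n(F(q)-F(a_i))\rfloor,$$
clipped to $[1,n]$. Applying (2) to the pair $i,r$ and to the pair $r,r+1$ gives
$$|i'-r|\le17\sqrt{|i-r|}\log n+(1+17\log n)+1\le\sqrt{H\max\{|i-r|,1\}},$$
where $H=(36\log n)^2$. By induction, the error after $s$ steps is at most $Hn^{2^{-s}}$. After $\lceil\log\log n\rceil$ steps it is at most $2H$, and binary search finishes with $O(\log\log n)$ more probes.

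#### 4.6.3 Index Construction

For (a), try every parameter and apply Lemma 4.5.

For (b), the values of $F_\theta$ on the grid are binary fractions of polynomial length. So $(\theta,A)$ can be sampled exactly from $\pi(n)$ random bits, for some strictly increasing polynomial $\pi(n)\ge n$.

Define a function $\Gamma$ on $N$-bit strings. It takes the largest $n$ with $\pi(n)\le N$, uses its input to sample $(\theta,A)$, and outputs
$$\big(1^N,\;A,\;\mathbf 1[\theta\text{ fits }A]\big).$$
Every preimage of $(1^N,A,1)$ yields a parameter that fits $A$. If one-way functions do not exist, $\Gamma$ has a polynomial-time inverter that fails with probability at most $1/N$ for infinitely many $N$.

The trainer runs this inverter on $(1^N,A,1)$ for every $N$ with $\pi(n)\le N<\pi(n+1)$, and checks each result against (2). For infinitely many $n$, this range contains a length on which the inverter works. For such $n$, training fails only if the true parameter does not fit or the inverter fails on the true output of $\Gamma$. These events have total probability at most $2/n$. ∎

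## 5 Conclusion

A succinct c.d.f. guarantees that a small index with $O(\log\log n)$ expected probes exists. If one-way functions exist, it does not guarantee that efficient training can improve on a histogram by more than a lower-order term, and this assumption is necessary for the separation. Guarantees for small trainable indexes therefore need hypotheses beyond bounds on the p.d.f. and a cheap c.d.f. Two questions remain: the exact leading constant in Theorem 3.2, and whether the same gap occurs for model classes used in practice.

## A Proofs

*Proof of Lemma 4.2.* Fix $n$ and a query distribution. Given an oracle for $R$, a distinguisher can evaluate the c.d.f. It can therefore sample $A$ and $q$, answer the trainer's oracle calls, and run the index, all in time $\mathrm{poly}(n)$. It observes $T\le n$ and accepts with probability $T/2^{\lceil\log n\rceil}$. A gap of $\Delta$ between the two values of $\mathbb E[T]$ gives advantage at least $\Delta/(2n)$.

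Under Assumption P we have $2^{\kappa^\alpha}\ge n^{\log n}$, so $\Delta\le1$ for large $n$.

In the polynomial setting, each $\kappa$ corresponds to $\mathrm{poly}(\kappa)$ choices of $n$ and query distribution. The distinguisher can estimate every gap to within $1/4$, with exponentially small failure probability, by simulating both experiments itself. It then runs the test for the choice with the largest estimated gap, oriented by its sign. If some gap exceeded 1 for infinitely many $n$, this would give inverse-polynomial advantage for infinitely many $\kappa$, a contradiction. ∎

*Proof of Lemma 4.3.* We may assume the player is deterministic. Let $i$ be the largest index asked so far that is below $c$, or 0 if there is none. Let $j$ be the smallest one above $c$, or $B+1$ if there is none. Give the player all $z_s$ with $s\le i$ or $s\ge j$ for free. We may then assume that it asks only for indexes strictly between $i$ and $j$.

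For $i<s<j$ and $i<c<j$, let $p(i,s,j,c)$ be the probability, given $c$, that at some step the bracket is $(i,j)$ and the player asks for $s$. On this event, all earlier questions lie outside the open bracket. So the event is determined by
$$(z_1,\dots,z_i,\;z_c,\;z_j,\dots,z_B),$$
through a rule that is the same for every $c$ in the bracket. By the defining property of a code, $p(i,s,j,c)$ varies by at most $\xi$ as $c$ varies.

Let $\Phi(w)=(w+1)\log(w+1)-2w$, so that $\Phi(0)=0$. Define the potential to be $\Phi(w)/w$ while the bracket has $w=j-i-1$ candidates, and 0 after the player asks for $c$. The potential lies in $[0,m]$ and starts at $\Phi(B)/B\ge m-2$.

Let $\Delta(i,s,j,c)$ be the drop in potential at a step, minus $\mathbf 1[s\ne c]$. Then $|\Delta|\le m+1\le B$. With $w_1=s-i-1$ and $w_2=j-s-1$,
$$\sum_{i<c<j}\Delta(i,s,j,c)=\Phi(w)-\Phi(w_1)-\Phi(w_2)-(w-1)\le0 .$$
The inequality holds because convexity gives $\Phi(w_1)+\Phi(w_2)\ge2\Phi(\frac{w-1}2)=\Phi(w)-(w-1)$.

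It follows that $\sum_c p\,\Delta\le\xi B^2$ for each of the at most $B^3$ triples $(i,s,j)$. Telescoping the potential gives
$$\frac{\Phi(B)}B-\mathbb E[\text{questions with }s\ne c]=\frac1B\sum_{i,s,j}\sum_cp\,\Delta\le\xi B^4=1 .\qquad∎$$

*Proof of Lemma 4.4.* Pad the input and every layer to exactly $g$ bits. Say that bits $y_0,\dots,y_{g-1}$ are stored with *stride* $s$ in the word $\sum_iy_i2^{si}$.

*Input.* Let $s=g+3$. Multiplying the input by $\sum_{i<g}2^{(s-1)i}$ creates $g$ disjoint copies of it. Bit $i$ of copy $i$ is at position $si$, so one mask gives the input with stride $s$.

*One layer.* Let the current word be $Y=\sum_iy_iX^i$, where $X=2^s$ and $s\ge g+3$. Suppose gate $j$, for $0\le j<g$, tests whether $\sum_i\omega_{ij}y_i\ge t_j$. Put $e_j=2gj+g-1$, and store the signed integers
$$C=\sum_{i,j}\omega_{ij}X^{e_j-i},\qquad C'=\frac X2\sum_{0\le e<2g^2}X^e-\sum_jt_jX^{e_j}.$$
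As a polynomial in $X$, the product $YC$ has degree below $2g^2$ and coefficients of magnitude at most $g^2$. Its coefficient at $X^{e_j}$ is $\sum_i\omega_{ij}y_i$.

Since $X/2>g^2+g$, all coefficients of $YC+C'$ lie in $[0,X)$, so they are its base-$X$ digits. The top bit of digit $e_j$ is the output of gate $j$. A mask and a shift give the outputs with stride $2gs$.

*Output.* Let $s>g$ be the final stride, and multiply by $\sum_{i<g}2^{(s-1)i}$. Output bit $j$ and term $i$ contribute at position $(s-1)(i+j)+j$. These positions are distinct, so there are no carries. Those with $i+j=g-1$ hold the output bits consecutively, and a shift and a mask extract them.

Each stage uses $O(1)$ stored words and operations. The stride grows by a factor of $2g$ per layer and the depth is constant, so all words have $\mathrm{poly}(g)$ bits. ∎

*Proof of Lemma 4.5.* Generate the keys from sorted uniform samples $U_1<\dots<U_n$. Rounding gives $U_i\le F_\theta(a_i)\le U_i+1/n$. So replacing each $F_\theta(a_i)$ by $U_i$ changes the left side of (2) by at most 1.

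Fix $i<j$, and put $w=j-i$ and $\Delta=16\sqrt w\log n$. The difference $U_j-U_i$ has the law of $U_w$. Also, $U_w\le x$ exactly when at least $w$ samples fall in $[0,x]$. Chernoff bounds for the binomial distribution give
$$\mathbb P(|nU_w-w|>\Delta)\le2\exp\Big(-\frac{\Delta^2}{2(w+\Delta)}\Big)\le2n^{-4},$$
since $\frac{\Delta^2}{2(w+\Delta)}\ge\min\{\frac{\Delta^2}{4w},\frac\Delta4\}\ge4\log n$. As $\Delta+1\le17\sqrt w\log n$, a union bound over all pairs proves the lemma. ∎
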